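# A Necessary and Sufficient Condition for Approximate Sign Recovery by the Fused Lasso

Claude

*Autonomous unpublished manuscript*

In his correction to Rinaldo (2009), Rinaldo (n.d.) shows that staircases prevent perfect sign recovery by the fused lasso, and gives a sufficient condition for the remaining signals. This note treats sign recovery up to a location error $r$, with $r=0$ being perfect recovery. For i.i.d. Gaussian noise and any signal whose blocks have length at least $4(r+1)$, we bound the probability of failure above and below in terms of one explicit quantity. This gives a necessary and sufficient condition for recovery, and the necessity holds even if an oracle tunes the estimator after seeing the data. For square waves with a growing number of jumps, it also gives a sharp threshold for the jump size. The closest earlier results are those of Rojas and Wahlberg (2014) and Sardy and Monajemi (2016).

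## 1 Introduction

We observe
$$Y_i=\mu^0_i+\epsilon_i,\qquad i=1,\dots,n,$$
with independent $N(0,\sigma^2)$ errors. A vector $\mu$ has a *jump* at $k$ if $\mu_{k+1}\ne\mu_k$, and the sign of the jump is that of $\mu_{k+1}-\mu_k$. The signal $\mu^0$ has $J\ge1$ jumps $t_1<\dots<t_J$, with signs $s_l$ and sizes $\delta_l>0$. Put $t_0=0$, $t_{J+1}=n$ and $s_0=s_{J+1}=0$.

For $l=1,\dots,J+1$, *block* $l$ is $(t_{l-1},t_l]$. It has length $b_l$, and $\mu^0$ equals $\nu_l$ on it. The extreme lengths are $b_{\min}$ and $b_{\max}$. The number
$$q_l=|s_l-s_{l-1}|$$
is $1$ for the two end blocks, $0$ for a *staircase* block, and $2$ otherwise. A signal without staircase blocks is *alternating*. Each of its blocks is a *peak* (above its neighbors) or a *valley* (below them).

The fused lasso estimator is
$$\widehat\mu(\lambda)=\operatorname{argmin}_{\mu\in\mathbb R^n}\ \frac12\|Y-\mu\|^2+\lambda\sum_{k=1}^{n-1}|\mu_{k+1}-\mu_k|. \tag{1}$$
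Fix an integer $0\le r<b_{\min}/2$ and write $h=r+1$. Define the *windows* $W_l=\{t_l-r,\dots,t_l+r\}$ for $1\le l\le J$, and set $W_0=\{0\}$ and $W_{J+1}=\{n\}$. Let $\mathcal R_r(\lambda)$ be the event that

- each of $W_1,\dots,W_J$ contains a jump of $\widehat\mu(\lambda)$, and
- every jump of $\widehat\mu(\lambda)$ lies in some $W_l$ and has sign $s_l$.

Our subject is the event of *sign recovery within distance $r$*,
$$\mathcal R_r=\bigcup_{\lambda>0}\mathcal R_r(\lambda). \tag{2}$$
The event $\mathcal R_0$ is the perfect sign recovery studied by Rinaldo (n.d.).

In asymptotic statements, all parameters, including $J$ and $r$, may depend on $n$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\bar\Phi$ is the standard normal tail function.

## 2 The Primal and Dual Solutions

Let $S_k=\sum_{i\le k}Y_i$ and $N_k=\sum_{i\le k}\epsilon_i$. By the KKT conditions (Tibshirani and Taylor, 2011; Rojas and Wahlberg, 2014), a vector $\widehat\mu$ solves (1) if and only if $z_k=\sum_{i\le k}(\widehat\mu_i-Y_i)$ satisfies
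$$z_0=z_n=0,\qquad |z_k|\le\lambda,\qquad z_k=\lambda\,\mathrm{sgn}(\widehat\mu_{k+1}-\widehat\mu_k)\ \text{ at every jump }k. \tag{3}$$

When $r=0$, recovery pins $z$ at the points $t_l$, and the constraints on $z$ decouple over the blocks. This is no longer so when $r>0$. We work instead with the following levels, defined for alternating signals:
$$m_l(\lambda)=\begin{cases}\displaystyle\max_{u\in W_{l-1},\,v\in W_l}\frac{S_v-S_u-q_l\lambda}{v-u}&\text{for a peak},\\[3mm] \displaystyle\min_{u\in W_{l-1},\,v\in W_l}\frac{S_v-S_u+q_l\lambda}{v-u}&\text{for a valley}.\end{cases} \tag{4}$$
Let $(u_l,v_l)$ attain the extremum.

Penalized averages of this kind appear in the pointwise formula of Chatterjee (2024). The link between monotone stretches of $\widehat\mu$ and isotonic regression, used in the next proof, goes back to Mammen and van de Geer (1997).

**Lemma 2.1.** *Let the signal be alternating. If $\mathcal R_r(\lambda)$ occurs, then*

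*(i) $s_l(m_{l+1}-m_l)>0$ for $1\le l\le J$.*

*Conversely, $\mathcal R_r(\lambda)$ occurs if (i) holds together with*

*(ii) $|s_{l-1}\lambda+m_l(k-u_l)-(S_k-S_{u_l})|\le\lambda$ for $u_l\le k\le v_l$ and $1\le l\le J+1$;*

*(iii) $|N_k-N_{t_l}|\le\lambda$ for $k\in W_l$ and $1\le l\le J$.*

*Proof.* Suppose that $\mathcal R_r(\lambda)$ occurs and that block $l$ is a peak. Let $u$ be the last jump of $\widehat\mu$ in $W_{l-1}$ and $v$ the first in $W_l$, with $u=0$ if $l=1$ and $v=n$ if $l=J+1$. Then $\widehat\mu$ equals a constant $m$ on $(u,v]$ and is at most $m$ on $(\min W_{l-1},\max W_l]$. For $u'\in W_{l-1}$ and $v'\in W_l$, (3) gives
$$m(v'-u')\ge S_{v'}-S_{u'}+z_{v'}-z_{u'}\ge S_{v'}-S_{u'}-q_l\lambda,$$
with equality at $(u,v)$. Hence $m=m_l$. Valleys are symmetric, and (i) follows.

For the converse we construct the solution. Put $\widehat\mu=m_l$ on $(u_l,v_l]$, and for $u_l\le k\le v_l$ let $z_k$ be the expression inside the absolute value in (ii). It runs from $s_{l-1}\lambda$ to $s_l\lambda$.

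It remains to fill the gaps. Suppose $s_l=1$, the other case being symmetric. Over $W_l$, the point $v_l$ minimizes $S_k-m_lk$ and the point $u_{l+1}$ minimizes $S_k-m_{l+1}k$. So (i) implies $v_l\le u_{l+1}$. The greatest convex minorant $G$ of $S$ on $W_l$ touches $S$ at these two points, and its slopes between them lie in $[m_l,m_{l+1}]$.

On $(v_l,u_{l+1}]$ put $\widehat\mu_k=G_k-G_{k-1}$ and $z_k=\lambda+G_k-S_k\le\lambda$. Then $\widehat\mu$ increases from $m_l$ to $m_{l+1}$ and jumps only where $z_k=\lambda$. The partial sums of $\mu^0$ are convex on $W_l$, so by (iii) $S$ is within $\lambda$ of a convex function there. Hence $S-G\le2\lambda$, that is, $z_k\ge-\lambda$. This verifies (3). ∎

## 3 Approximate Sign Recovery

### Noiseless Recovery

Define
$$a_l=\frac{q_l\lambda}{b_l},\qquad \lambda^*=\min_{1\le l\le J}\frac{\delta_l}{q_l/b_l+q_{l+1}/b_{l+1}},$$
where division by zero gives $\infty$. If $\epsilon=0$ and $\lambda<\lambda^*$, then (3) shows that $\widehat\mu=\nu_l+\lambda(s_l-s_{l-1})/b_l$ on block $l$. The dual solution has slope $\pm a_l$ there, and jump $l$ shrinks to $\delta_l-a_l-a_{l+1}$. In the presence of noise, the slopes protect against false jumps, while the shrunken jumps must remain visible.

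### Noisy Recovery

We standardize these two margins as
$$\alpha_l=\frac{a_l}{\sigma\sqrt{1/h-1/b_l}},\qquad \beta_l=\frac{\delta_l-a_l-a_{l+1}}{\sigma\sqrt{1/b_l+1/b_{l+1}}}.$$
With the decreasing function
$$\psi(x)=\frac{e^{-x^2/2}}{1+x}\left(\frac1h+\frac1{(1+x)^2}\right),\qquad x\ge0,$$
set
$$A(\lambda)=\sum_{l=1}^{J+1}\psi(\alpha_l),\qquad B(\lambda)=\sum_{l=1}^{J}\bar\Phi(\beta_l),\qquad \Psi=\inf_{\lambda>0}\{A(\lambda)+B(\lambda)\}.$$

**Theorem 3.1.** *There are universal constants $c,C>0$ such that, for every signal, every $\sigma>0$ and every $r\ge0$ with $4(r+1)\le b_{\min}$,*

*(a) $\mathbb P(\mathcal R_r(\lambda))\ge1-C\{A(\lambda)+B(\lambda)\}$ for each $\lambda>0$;*

*(b) $c\min(1,\Psi)^C\le1-\mathbb P(\mathcal R_r)\le C\Psi$.*

*Consequently, along any sequence of such problems, $\mathbb P(\mathcal R_r)\to1$ if and only if $\Psi\to0$. In that case a deterministic choice of $\lambda$ suffices.*

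**Corollary 3.2.** *Suppose that $J$ is bounded and $4(r+1)\le b_{\min}$. Then $\mathbb P(\mathcal R_r)\to1$ if and only if the signal is eventually alternating and*
$$\frac{\lambda^*\sqrt{r+1}}{\sigma b_{\max}}\to\infty.$$

A *square wave* is an alternating signal with all $b_l=b$ and all $\delta_l=\delta$. Let $\widehat r$ be the least $r$ for which $\mathcal R_r$ occurs, with $\widehat r=\infty$ if there is none.

**Corollary 3.3.** *Consider square waves with $J\to\infty$.*

*(a) Let $4(r+1)\le b$ and*
$$\delta^*=2\sigma\sqrt{\log J}\left(\frac1{\sqrt b}+\sqrt{\frac2{r+1}-\frac2b}\right).$$
*Then $\mathbb P(\mathcal R_r)\to1$ if $\liminf\delta/\delta^*>1$, and $\mathbb P(\mathcal R_r)\to0$ if $\limsup\delta/\delta^*<1$.*

*(b) If $\delta\le\sigma$ and $\delta^2b/(\sigma^2\log^3J)\to\infty$, then*
$$\widehat r=\frac{8\sigma^2}{\delta^2}\left(\log J-\frac32\log\log J+O_{\mathbb P}(1)\right).$$

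For comparison, the sufficient condition of Rinaldo (n.d.) concerns $r=0$. For square waves it asks for $\delta$ above roughly $\sigma\sqrt{8\log(n^\kappa Jb)}$ with some $\kappa>0$. The threshold above is $(1+o(1))\sigma\sqrt{8\log J}$ when $r=0$ and $b\to\infty$. Also for $r=0$, Sardy and Monajemi (2016) give a value of $\lambda$ that works for alternating signals with large jumps, and Qian and Jia (2012) obtain recovery by preconditioning.

For $r>0$, Rojas and Wahlberg (2014) treat blocks and tolerances proportional to $n$. They prove inconsistency for staircases and give sufficient conditions otherwise. They also introduced the bridge description of the dual solution. Harchaoui and Lévy-Leduc (2010) bound the location errors assuming that $\widehat\mu$ has the right number of jumps.

Lin et al. (2016) and Zhang (2019) bound the Hausdorff error of a post-processed fused lasso, the latter by a multiple of $\sigma^2\log n/\min_l\delta_l^2$. Their results allow staircases, but they do not control the false jumps of $\widehat\mu$ itself. Ghoshal et al. (2026) find the limit law of $\widehat\mu$ at a point inside a block. We know of no earlier necessary and sufficient condition, or sharp threshold, for general $r$.

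The rest of this section contains the proofs. By scaling we take $\sigma=1$. Since $4h\le b_{\min}$,
$$\tfrac{\sqrt3}{2}\,\alpha_l\le a_l\sqrt h\le\alpha_l. \tag{5}$$
We freely use the symmetries of the problem under time reversal and under $Y\mapsto-Y$.

### Boundary Crossing Within a Block

Let $\bar Y_l$ and $\bar\epsilon_l$ be averages over block $l$, and put
$$R^l_j=N_{t_{l-1}+j}-N_{t_{l-1}}-j\bar\epsilon_l,\qquad 0\le j\le b_l.$$
The $R^l$ are standard discrete Brownian bridges, independent of one another and of the block averages.

If $\Gamma$ is such a bridge or a standard Gaussian random walk, the Brownian crossing formulas give, for $x,\kappa\ge0$,
$$\mathbb P(\exists j:\Gamma_j\ge x+\kappa j)\le e^{-2\kappa x},\qquad \mathbb P\Big(\max_{j\le k}\Gamma_j\ge x\Big)\le e^{-x^2/(2k)}. \tag{6}$$
For a bridge of length $b$, also $\mathbb P(\max_j\Gamma_j\ge x)\le e^{-2x^2/b}$.

We will use that $\bar\Phi(x)$ is within constant factors of $e^{-x^2/2}/(1+x)$ for $x\ge0$. We will also use the inequality of Harris (1960): for independent real variables, two increasing events are nonnegatively correlated, and an increasing and a decreasing event are nonpositively correlated.

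For a bridge $R$ of length $b\ge4h$ and $L\in\mathbb R$, define
$$Z_k=Z_k(L)=\frac{R_k+Lk/b}{b-k},\qquad \tau_k=\frac{k}{b(b-k)},\qquad 0\le k<b.$$
Comparing covariances shows that $R_k=(b-k)\omega(\tau_k)$ for a Brownian motion $\omega$. This is the time change of Doob (1949). Thus $Z_k=\omega(\tau_k)+L\tau_k$, and the event
$$\mathcal T(L)=\Big\{\min_{h\le k<b}Z_k<\min_{0\le j<h}Z_j\Big\}$$
is decreasing in $L$ and in each increment $\omega(\tau_{k+1})-\omega(\tau_k)$. In block $l$, the choice $L=q_l\lambda$ gives $L\sqrt{\tau_h}=\alpha_l$.

**Lemma 3.4.** *Let $\alpha=L\sqrt{\tau_h}$.*

*(a) $\mathbb P(\mathcal T(L))\le C\psi(\max(\alpha,0))$.*

*(b) If $\alpha\ge0$, then with probability at least $c\psi(\alpha)$ there is $k\in[h,2h]$ with $Z_k<\min_{0\le j<h}Z_j$ and $bZ_k\le-\sqrt h/(1+\alpha)$.*

*Proof.* Put $V=Z_h/\sqrt{\tau_h}\sim N(\alpha,1)$ and $D=\max_k(Z_h-Z_k)/\sqrt{\tau_h}\ge0$. The maximum is over $h\le k<b$ in (a) and over $h\le k\le2h$ in (b). The variable $D$ is independent of $R_0,\dots,R_h$.

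Given $(V,D)$, the process $(b-j)\{Z_j-\sqrt{\tau_h}(V-D)\}$, $0\le j\le h$, is $R_j$ plus an affine function. It is therefore a Gaussian bridge of length $h$ from $x_0$ to $x_1$, where
$$x_0=b\sqrt{\tau_h}\,(D-V),\qquad x_1=(b-h)\sqrt{\tau_h}\,D.$$
Note that $\sqrt h\le b\sqrt{\tau_h}\le\sqrt{4h/3}$ and $b(b-h)\tau_h=h$. On $\{V<D\}$, Lemma 5.1 shows that the conditional probability $p$ that this bridge is positive for $0\le j<h$ satisfies
$$\max\{1/h,\ 1-e^{-2D(D-V)}\}\le p\le C(h^{-1/2}+D)(h^{-1/2}+D-V). \tag{7}$$

For (a) we may assume $\alpha\ge1$. We have $\mathbb P(D>x)\le e^{-2\alpha x}$, and the density of $V$ at $v$ is at most $e^{-\alpha^2/2+\alpha v}$. Since $\mathcal T(L)$ requires $V<D$,
$$\mathbb P(\mathcal T(L))\le Ce^{-\alpha^2/2}\,\mathbb E\big[(h^{-1/2}+D)e^{\alpha D}\big]\int_0^\infty(h^{-1/2}+y)e^{-\alpha y}dy\le\frac{Ce^{-\alpha^2/2}}{\alpha}\Big(h^{-1/2}+\frac1\alpha\Big)^2.$$

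For (b) let $\gamma=1+\alpha$. The event $V\le-1/\gamma$ has probability at least $ce^{-\alpha^2/2}/\gamma$, and it forces $b\min_kZ_k\le-\sqrt h/\gamma$. If $\gamma^2>h$, the bound $p\ge1/h$ finishes the proof.

Otherwise let $j=\lceil h/\gamma^2\rceil\le h$. Then
$$\rho:=\frac{\tau_{h+j}-\tau_h}{\tau_h}=\frac{jb}{h(b-h-j)}\in[\gamma^{-2},4\gamma^{-2}].$$
Since $(Z_h-Z_{h+j})/\sqrt{\tau_h}\sim N(-\alpha\rho,\rho)$, we get $\mathbb P(D\ge1/\gamma)\ge\bar\Phi(3)$. On $\{D\ge1/\gamma,\ V\le-1/\gamma\}$, (7) gives $p\ge c/\gamma^2$. ∎

### The Staircase Blocks

Suppose $s_{l-1}=s_l=1$, and let $k=t_{l-1}+2h$. On $\mathcal R_r(\lambda)$, the estimate is constant on some $(u,v]$ with $u\in W_{l-1}$, $v\in W_l$ and $z_u=z_v=\lambda\ge z_k$. Hence
$$\frac{S_k-S_u}{k-u}\ge\frac{S_v-S_k}{v-k}.$$
As $\mu^0$ is nondecreasing on $(u,v]$, the same inequality holds with $N$ in place of $S$. So recovery fails for every $\lambda$ if $N_k<\min_{W_{l-1}}N$ and $N_k<\min_{W_l}N$.

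These two events are independent. The first occurs if $N_k-N_{t_{l-1}+r}<-\sqrt{2h}$ and $N_{t_{l-1}+r}-N_u\le\sqrt{2h}$ for all $u\in W_{l-1}$. By (6), this has probability at least $\bar\Phi(\sqrt2)(1-e^{-1/2})$. The second event has the same lower bound, because $t_l-r-k\ge h$.

Thus **with a staircase block, $\mathbb P(\mathcal R_r)\le1-c$**. This is the lower bound of Theorem 3.1(b) for such signals.

### The Non-staircase Blocks: Sufficiency

We prove Theorem 3.1(a), which implies the upper bound in (b). We may assume that $\lambda\le\lambda^*$ and that every $\alpha_l\ge1$, since otherwise $A+B\ge c$. In particular, the signal is alternating. We check the three conditions of Lemma 2.1.

*Condition (i).* Taking $(u,v)=(t_{l-1},t_l)$ in (4) gives $m_l\ge\bar Y_l-a_l$ for a peak and $m_l\le\bar Y_l+a_l$ for a valley. Therefore
$$s_l(m_{l+1}-m_l)\ge s_l(\bar Y_{l+1}-\bar Y_l)-a_l-a_{l+1},$$
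and (i) fails with probability at most $B(\lambda)$.

*Condition (iii).* Let $\mathcal G$ be the event that, for all windows and blocks,
$$\max_{k\in W_l}|N_k-N_{t_l}|\le\tfrac34\lambda,\qquad \max_j|R^l_j|\le\tfrac34\lambda,\qquad r|\bar\epsilon_l|\le\tfrac12\lambda.$$
It implies (iii). Since $\alpha_l^2\le4\lambda^2/(3b_l)\le\lambda^2/(3h)$, the Gaussian bounds above give
$$\mathbb P(\mathcal G^c)\le\sum_l\big(4e^{-9\lambda^2/(32h)}+2e^{-9\lambda^2/(8b_l)}+2e^{-\lambda^2/(2h)}\big)\le8\sum_le^{-27\alpha_l^2/32}\le CA(\lambda).$$

*Condition (ii).* We work on $\mathcal G$. Let block $l$ be a peak, and shift indices so that it is $(0,b]$. Write $(u,v)=(u_l,v_l)$, $R=R^l$, $X_k=S_k-m_lk$ and $d=\bar Y_l-m_l$. Then $u$ minimizes $X$ on $W_{l-1}$, $v$ maximizes $X$ on $W_l$, and $X_v-X_u=q_l\lambda$.

Inside the block, $X_k-X_0=R_k+dk$. Hence, for any $L$,
$$X_b-X_j-L=(b-j)\{d-L/b-Z_j(L)\},\qquad 0\le j<b. \tag{8}$$
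In the neighboring blocks, $X$ is the noise walk plus a drift $\nu_{l\pm1}-m_l$. From $m_l\ge\bar Y_l-a_l$ and $\lambda\le\lambda^*$,
$$\nu_{l\pm1}-m_l\le-a_{l\pm1}-\bar\epsilon_l. \tag{9}$$
So on $\mathcal G$, the process $X$ increases by at most $2\lambda$ over any subinterval of $[-r,0]$ or $[b,b+r]$. If the subinterval ends at $0$, the increase is at most $5\lambda/4$.

*Interior blocks.* Here (ii) says that $X_u\le X_k\le X_v$ on $[u,v]$. By time reversal, it suffices to study the event that $X_k<X_u$ for some $k\in[u,v]$.

Such a $k$ satisfies $k\ge h$, by the minimality of $u$. It also satisfies $k<b$, because $X_v-X_k>2\lambda$. Put $g=X_v-X_b\ge0$ and apply (8) with $L=2\lambda-g=X_b-X_u$. Since $X_k<X_u\le X_j$ for $0\le j<h$, the event $\mathcal T(2\lambda-g)$ occurs.

Next we bound $g$. If $v\ge b$, then (9) gives
$$g\le g^+:=\max_{0\le j\le r}\{N_{b+j}-N_b-j(a_{l+1}+\bar\epsilon_l)\}.$$
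If $v<b$, then $2\lambda<X_v-X_k\le\frac32\lambda+d(v-k)$. So $d>a_l/4$, and
$$g\le g^-:=\max_{0\le j\le b}\{R_j-a_l(b-j)/4\}.$$
By (6), $\mathbb P(g^-\ge x)\le e^{-a_lx/2}$. For $g^+$, write $a=a_{l+1}$, condition on $\bar\epsilon_l$, and apply the maximal inequality to the martingale $\exp\{a(N_{b+j}-N_b)-a^2j/2\}$. This gives
$$\mathbb P(g^+\ge x)\le e^{-ax}\,\mathbb E\max\{1,e^{-ra(a/2+\bar\epsilon_l)}\}\le2e^{-ax},$$
where the last step uses $r\le b$.

Let $\bar g=\max(g^+,g^-)$ and $\alpha=\min(\alpha_l,\alpha_{l+1})\ge1$. By (5),
$$\mathbb P(\bar g\ge j\sqrt h/\alpha)\le3e^{-\sqrt3j/4},\qquad j\ge0.$$
The variable $g^+$ is independent of $R$, and $g^-$ is increasing in the increments of $\omega$. Harris's inequality, applied given $g^+$, shows that $\{\bar g\ge x\}$ and $\mathcal T(L)$ are nonpositively correlated for fixed $x$ and $L$. Using Lemma 3.4(a) and $\sqrt{h\tau_h}\le1/\sqrt{12}$, we obtain
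$$\begin{aligned}\mathbb P(\mathcal T(2\lambda-\bar g))&\le\sum_{j\ge0}\mathbb P\big(\bar g\ge j\sqrt h/\alpha\big)\,\mathbb P\big(\mathcal T(2\lambda-(j+1)\sqrt h/\alpha)\big)\\&\le C\sum_{j\ge0}e^{-\sqrt3j/4}\,\psi\Big(\Big(\alpha-\frac{j+1}{\sqrt{12}\,\alpha}\Big)_+\Big).\end{aligned}$$
For $\alpha\ge1$ and $y\ge0$ we have $\psi((\alpha-y/\alpha)_+)\le(1+y)^3e^y\psi(\alpha)$. Since $1/\sqrt{12}<\sqrt3/4$, the series is at most $C\psi(\alpha)\le C\{\psi(\alpha_l)+\psi(\alpha_{l+1})\}$.

*End blocks.* By symmetry take $l=J+1$. Then $v=b$ and $X_b-X_u=\lambda$, and (ii) says that $0\le X_k-X_u\le2\lambda$ on $[u,b]$. If the first inequality fails, (8) shows that $\mathcal T(\lambda)$ occurs. This has probability at most $C\psi(\alpha_l)$.

The second inequality always holds on $\mathcal G$:

- For $k\le0$ it was noted after (9).
- If $k>0$ and $d\ge0$, then $X_k-X_u=\lambda+R_k-d(b-k)\le2\lambda$.
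- If $k>0$, $d<0$ and $u\ge0$, then $X_k-X_u\le R_k-R_u\le\frac32\lambda$.
- If $k>0$, $d<0$ and $u<0$, then $X_k-X_u\le R_k+(X_0-X_u)\le\frac34\lambda+\frac54\lambda$.

Summing over the blocks, the probability that $\mathcal G$ holds and (ii) fails is at most $CA(\lambda)$. This proves Theorem 3.1(a). Thus **recovery holds with probability tending to one whenever $\Psi\to0$**.

### The Non-staircase Blocks: Necessity

Let the signal be alternating and fix $0<\lambda\le\lambda^*$. We construct local events $E_l$ that rule out all tuning parameters up to $\lambda$, and local events $F_l$ that rule out all those from $\lambda$ on.

To define $E_l$ for $1\le l\le J$, use the symmetries to arrange that $\alpha_{l+1}\le\alpha_l$ and that block $l+1$ is a peak. Shift indices so that this block is $(0,b]$. Put $L=q_{l+1}\lambda$ and $M_k=(S_b-S_k-L)/(b-k)$, and let
$$E_l=\{\text{for some }k\in[h,2h],\ \ S_k-S_u<(k-u)M_k\text{ for all }|u|\le r\}. \tag{10}$$
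Write $\pi_l=\psi(\min(\alpha_l,\alpha_{l+1}))$, so that $\sum_l\pi_l\ge A(\lambda)/2$.

**Lemma 3.5.** *The event $E_l$ depends only on blocks $l$ and $l+1$. It excludes $\mathcal R_r(\lambda')$ for all $\lambda'\le\lambda$, and $\mathbb P(E_l)\ge c\pi_l$.*

*Proof.* The first claim is clear from (10). On $\mathcal R_r(\lambda')$, let $u$ be the last jump in $W_l$ and let $k\in[h,2h]$. The estimate equals a constant $m$ on $(u,k]$ and is at most $m$ on $(k,b]$. From $z_k\le z_u$ we get $S_k-S_u\ge(k-u)m$. From $z_b-z_k\ge-L$ we get $m\ge M_k$. So $E_l$ does not occur.

Now form $Z=Z(L)$ from $R^{l+1}$. Then $M_k=\bar Y_{l+1}-a_{l+1}-Z_k$, and
$$S_k-S_u-(k-u)M_k=(b-u)(Z_k-Z_u),\qquad 0\le u\le r.$$
Suppose that $Z_k<0$ and $\bar\epsilon_{l+1}\ge0$. Since $\lambda\le\lambda^*$, we have $M_k\ge\nu_l+a_l$. For $u=-j<0$, the left side above is then at most $bZ_k+N_0-N_{-j}-ja_l$.

Hence $E_l$ contains the intersection of three independent events: the event of Lemma 3.4(b), the event $\{\bar\epsilon_{l+1}\ge0\}$, and
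$$\Big\{\max_{0\le j\le r}(N_0-N_{-j}-ja_l)<\frac{\sqrt h}{1+\alpha_{l+1}}\Big\}.$$
By (5) and (6), the last event has probability at least $1-e^{-\sqrt3/2}$ if $\alpha_{l+1}\ge1$, and at least $1-e^{-1/8}$ otherwise. ∎

Next let
$$F_l=\{s_l(m_{l+1}(\lambda)-m_l(\lambda))\le0\}.$$
Let $\underline\alpha_l$ be the least $\alpha_j$ over the existing blocks $j\in[l-1,l+2]$. Fix a universal $K_0\ge1$ such that $\bar\Phi(\frac32x+K_0)\le\psi(x)/8$ for all $x\ge0$. This is possible because $\psi(x)\ge e^{-x^2/2}(1+x)^{-3}$. Define
$$I=\{l:\beta_l\le\tfrac32\underline\alpha_l+K_0\},\qquad B^\circ(\lambda)=\sum_{l\in I}\bar\Phi(\beta_l).$$
Each block enters at most four of the minima $\underline\alpha_l$, so
$$B^\circ(\lambda)\ge B(\lambda)-A(\lambda)/2. \tag{11}$$

**Lemma 3.6.** *The event $F_l$ depends only on blocks $l-1,\dots,l+2$. It excludes $\mathcal R_r(\lambda')$ for all $\lambda'\ge\lambda$. If $l\in I$, then $\mathbb P(F_l)\ge c\bar\Phi(\beta_l)$.*

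*Proof.* By (4), $s_l(m_{l+1}-m_l)$ depends only on these blocks and decreases in $\lambda$. With Lemma 2.1, this gives the first two claims.

For the third, assume $s_l=1$. Write $\alpha=\underline\alpha_l$, $\gamma=1+\alpha$, $\beta=\beta_l\ge0$ and $w=\sqrt{1/b_l+1/b_{l+1}}$. Let $\xi=(\bar\epsilon_l-\bar\epsilon_{l+1})/w\sim N(0,1)$, and let $\zeta$ be the average of the noise over the union of the two blocks. Then $\xi$ and $\zeta$ are independent. Put $\Delta=(\xi-\beta)/w$ and
$$\theta=\bar Y_l+a_l-\frac{\Delta}{b_l}=\bar Y_{l+1}-a_{l+1}+\frac{\Delta}{b_{l+1}}.$$
Substituting $\bar\epsilon_l=\zeta+\xi/(wb_l)$ and $\bar\epsilon_{l+1}=\zeta-\xi/(wb_{l+1})$ gives
$$\theta=\nu_l+a_l+\frac{\beta}{wb_l}+\zeta=\nu_{l+1}-a_{l+1}-\frac{\beta}{wb_{l+1}}+\zeta. \tag{12}$$

The process $X_k=S_k-\theta k$ satisfies $X_{t_{l+1}}-X_{t_l}=q_{l+1}\lambda-\Delta$ and $X_{t_{l-1}}-X_{t_l}=q_l\lambda-\Delta$. Therefore $m_{l+1}\le\theta\le m_l$, and so $F_l$ occurs, provided that
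$$X_{t_l}-X_k\le\Delta/2\ \text{ on }W_l,\qquad X_k-X_{t_{l\pm1}}\le\Delta/2\ \text{ on }W_{l\pm1}. \tag{13}$$

For a constant $K$ chosen below, consider the event
$$H=\Big\{\xi\ge\beta+K/\gamma,\ \ |\zeta|\le1/(2\sqrt h)\Big\}.$$
On $H$ we have $\Delta\ge K\sqrt h/\gamma$.

Condition (13) involves at most six half-windows. On each of them, at distance $j\le r$ from the center, the left side of (13) takes one of two forms. In both, $\Gamma$ is independent of $(\xi,\zeta)$.

- In block $i\in\{l,l+1\}$ it is $\Gamma_j-ja_i+j\Delta/b_i$, where $\Gamma$ is a bridge. On $H$ the last term is at most $\Delta/4$.
- In block $l-1$ or $l+2$ it is $\Gamma_j-j\kappa$, where $\Gamma$ is a random walk, and $\kappa$ is $\nu_{l-1}-\theta$ or $\theta-\nu_{l+2}$ respectively.

In the second case we combine (12), (5), $\lambda\le\lambda^*$ and $1/(wb_i)\le1/(2\sqrt h)$ for $i\in\{l,l+1\}$. On $H$, and because $l\in I$, they give
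$$\kappa\sqrt h\ge\frac{\sqrt3}2\alpha-\frac{\beta+1}2\ge\frac\alpha{10}-K_0.$$
The same lower bound holds for $a_i\sqrt h$. So (13) holds on $H$ if each of the processes $\Gamma$ satisfies
$$\Gamma_j\le\frac{K\sqrt h}{4\gamma}+\frac{j}{\sqrt h}\Big(\frac\alpha{10}-K_0\Big),\qquad 0\le j\le r. \tag{14}$$

If $\alpha\ge20K_0$, the first bound in (6) shows that (14) fails with probability at most $e^{-K/80}$. Otherwise $\gamma\le21K_0$, and the right side of (14) is at least $\sqrt h\,(K/(84K_0)-K_0)$, so the second bound in (6) applies. A large universal $K$ makes the failure probability at most $1/12$ in both cases.

It follows that $\mathbb P(F_l)\ge\frac12\mathbb P(H)\ge\frac14\bar\Phi(\beta+K/\gamma)$. This is at least $c\bar\Phi(\beta)$, because $0\le\beta\le(\frac32+K_0)\gamma$. ∎

Events $E_l$ whose indices are congruent modulo $4$ are independent, and the same is true of the $F_l$. Choose the residue class with the largest total probability. For any subfamily $(G_l)$ of either family, this gives
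$$\mathbb P\Big(\bigcup_lG_l\Big)\ge1-\exp\Big(-\frac14\sum_l\mathbb P(G_l)\Big). \tag{15}$$
By Lemmas 3.5 and 3.6, $\mathcal R_r$ fails as soon as some $E_l$ and some $F_{l'}$ occur. Consequently, for alternating signals,
$$\mathbb P(\mathcal R_r)\le e^{-cA(\lambda)}+e^{-cB^\circ(\lambda)},\qquad 0<\lambda\le\lambda^*. \tag{16}$$

*Proof of the lower bound in Theorem 3.1(b).* Staircases have been treated, so let the signal be alternating. Put $\eta=\min(1,\Psi)$. The functions $A$ and $B$ are continuous, and $A>B$ near $0$.

- If $A=B$ at some point of $(0,\lambda^*]$, take $\lambda$ to be that point. Then $B^\circ\ge\Psi/4$ by (11).
- Otherwise take $\lambda=\lambda^*$. Then some $\beta_l$ vanishes, so $B^\circ\ge1/2$.

In both cases $A\ge B$, so $A\ge\Psi/2$. Thus
$$\sum_l\pi_l\ge\eta/4,\qquad \sum_l\mathbb P(F_l)\ge c\eta.$$

*Case 1: every $\pi_l\le\eta/100$.* Let $p$ be the first index with $\sum_{l\le p}\pi_l\ge\eta/8$. Both $\sum_{l\le p-3}\pi_l$ and $\sum_{l\ge p+3}\pi_l$ are at least $\eta/8-3\eta/100$.

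One of the families $(F_l)_{l\le p}$ and $(F_l)_{l>p}$ has total probability at least $c\eta$. The first family is independent of $(E_l)_{l\ge p+3}$, and the second is independent of $(E_l)_{l\le p-3}$. By (15), $1-\mathbb P(\mathcal R_r)\ge c\eta^2$.

*Case 2: some $\pi_l>\eta/100$.* Use the coordinates of (10) for this $l$. Then $\alpha:=\alpha_{l+1}\le\sqrt{2\log(200/\eta)}$. Subtract constants so that $\nu_{l+1}=0$ and $S_0=N_0=0$.

Let $\mathcal F$ be the $\sigma$-field generated by the values of $S$ on $W_0\cup\dots\cup W_{J+1}$. The event $F=\bigcup_jF_j$ belongs to $\mathcal F$, and $\mathbb P(F)\ge c\eta$ by (15). Let $b'=\min W_{l+1}\in\{b-r,b\}$ and
$$\Omega=\Big\{\max_{|u|\le r}|N_u|\le x\sqrt h,\ \ |N_{b'}|\le x\sqrt b,\ \ |N_b|\le x\sqrt b\Big\}\in\mathcal F.$$
With $x=C\sqrt{\log(e/\eta)}$ we have $\mathbb P(\Omega^c)\le8e^{-x^2/2}\le\mathbb P(F)/2$.

Take $k=2h$. Given $\mathcal F$, the path $S$ is a Gaussian bridge on $[r,b']$. Since $k-r\ge h$ and $b'-k\ge h$, the conditional variance of $S_k$ is at least $h/2$. On $\Omega$ its conditional mean is at most $x\sqrt h+(4h/b)x\sqrt b\le3x\sqrt h$.

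Suppose that $\Omega$ holds and $S_k\le-(4x+6\alpha+1)\sqrt h$. Then
$$M_k\ge-2x/\sqrt b-2a_{l+1}\ge-(x+2\alpha)/\sqrt h.$$
Since $\nu_l<0$, we also have $-S_u\le x\sqrt h$ for $|u|\le r$. As $k-u\le3h$,
$$S_k-S_u\le-(3x+6\alpha+1)\sqrt h<(k-u)M_k,$$
so $E_l$ occurs. Therefore
$$1-\mathbb P(\mathcal R_r)\ge\mathbb P(E_l\cap F)\ge\tfrac12\mathbb P(F)\,\bar\Phi\big(\sqrt2(7x+6\alpha+1)\big)\ge c\eta^C.\qquad ∎$$

Thus **unless $\Psi\to0$, no rule for choosing $\lambda$ achieves recovery with probability tending to one**.

### Proofs of the Corollaries

*Proof of Corollary 3.2.* A staircase block makes $\Psi\ge1$. For an alternating signal,
$$\lambda\sqrt h/b_l\le\alpha_l\le3\lambda\sqrt h/b_l.$$
If $A(\lambda)+B(\lambda)\to0$, then $\lambda<\lambda^*$ eventually and $\min_l\alpha_l\to\infty$. This gives necessity.

For sufficiency take $\lambda=\lambda^*/2$. Then $\beta_l\ge\lambda\sqrt{1/b_l+1/b_{l+1}}\ge\lambda\sqrt h/b_{\max}$, so all $\alpha_l$ and $\beta_l$ diverge. ∎

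*Proof of Corollary 3.3.* (a) Let $\vartheta=\delta/\delta^*$, and choose $\lambda$ so that $\alpha_l=\vartheta\sqrt{2\log J}$ on the interior blocks. Then $\beta_l=\vartheta\sqrt{2\log J}$ for $2\le l\le J-1$. The two end blocks have half this value of $\alpha_l$, and the two end jumps have a larger $\beta_l$. In particular, $\lambda\le\lambda^*$.

If $\liminf\vartheta>1$, then $A+B\to0$, and Theorem 3.1(a) applies. If $\limsup\vartheta<1$, then $A\to\infty$. Also $B^\circ\to\infty$, because $I$ contains $3,\dots,J-2$. So (16) applies.

(b) Fix $x\in\mathbb R$ and let
$$h=\Big\lceil8\delta^{-2}\big(\log J-\tfrac32\log\log J+x\big)\Big\rceil.$$
Then $h/b=o(\log^{-2}J)$, so $4h\le b$ eventually. Consider
$$\lambda_1=\frac{\delta b}4-\sqrt{b\log J},\qquad \lambda_2=\frac{\delta b}4=\lambda^*.$$
Their ratio is $1-o(1/\log J)$. For either value and all large $n$, the common value $\alpha$ of $\alpha_l$ on the interior blocks satisfies
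$$\Big|\frac{\alpha^2}2-\big(\log J-\tfrac32\log\log J+x\big)\Big|\le1,\qquad \alpha^2\le h.$$
Here we used $\delta\le1$. The end blocks contribute $o(1)$ to $A$, so $ce^{-x}\le A(\lambda_i)\le Ce^{-x}$ eventually.

At $\lambda_1$ every $\beta_l\ge\sqrt{8\log J}$, so $B(\lambda_1)\to0$. Theorem 3.1(a) gives $\limsup\mathbb P(\widehat r\ge h)\le Ce^{-x}$.

At $\lambda_2$ we have $B^\circ\ge(J-2)/2$. Since $\mathcal R_r$ increases with $r$, (16) gives $\limsup\mathbb P(\widehat r<h)\le\exp(-ce^{-x})$.

Letting $x\to+\infty$ in the first bound and $x\to-\infty$ in the second proves the claim. ∎

## 4 Discussion

For Gaussian noise and tolerances with $4(r+1)\le b_{\min}$, the quantity $\Psi$ decides whether the fused lasso recovers the signed jumps within distance $r$ with probability tending to one. The sum $A$ accounts for false jumps and the sum $B$ for lost ones. We have not optimized the exponent in Theorem 3.1(b), and we make no claim for shorter blocks or other noise distributions.

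Corollary 3.2 shows the cost of unequal blocks. For an alternating signal with boundedly many jumps of a common size $\delta$, the value $\lambda^*$ lies between $\delta b_{\min}/4$ and $\delta b_{\min}$. Within the permitted range of $r$, recovery then holds exactly when $r+1$ is of larger order than $(\sigma/\delta)^2(b_{\max}/b_{\min})^2$.

For alternating signals with $J$ known, the oracle in (2) can be replaced by a rule. Adjacent coordinates that are fused at some $\lambda$ stay fused for all larger $\lambda$ (Friedman et al., 2007). Since the path is continuous, its signed jump sets are nested. Select the smallest one that has exactly $J$ maximal runs of equal signs. If $\mathcal R_r(\lambda)$ occurs, the selected set is contained in the jump set at $\lambda$. As it has $J$ runs, it meets every window. This rule therefore succeeds whenever $\mathcal R_r$ occurs, for all $r$ at once.

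## 5 Appendix: A Ballot Estimate for the Discrete Brownian Bridge

For $x,y\ge0$, let $p_h(x,y)$ be the probability that a standard Gaussian random walk, conditioned to go from $x$ to $y$ in $h$ steps, is positive at times $1,\dots,h-1$. Estimates of the following type are classical (see, e.g., Kozlov, 1976). We include a proof for completeness.

**Lemma 5.1.** $\max\{1/h,\ 1-e^{-2xy/h}\}\le p_h(x,y)\le C(1+x)(1+y)/h$.

*Proof.* The function $p_h$ increases in $x$ and $y$, and $p_h(0,0)=1/h$ by Andersen (1953). The interpolating Brownian bridge stays positive with probability $1-e^{-2xy/h}$. This proves the lower bound.

For a standard Gaussian walk $\Gamma$, let $Q_k(x,\kappa)=\mathbb P(x+\Gamma_j+\kappa j>0,\ 1\le j\le k)$. We claim that
$$Q_k(x,\kappa)\le C(1+x)\kappa',\qquad \kappa'=\max(\kappa,0)+k^{-1/2}. \tag{17}$$
We may assume $\kappa'\le1$. By (6), the increasing event $\{\Gamma_j+\kappa'j>0\text{ for all }j\ge k\}$ has probability at least $\mathbb P(\Gamma_k\ge0)(1-e^{-2})$. Harris's inequality then gives $Q_k(x,\kappa)\le Q_k(x,\kappa')\le CQ_\infty(x,\kappa')$.

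Let $T$ be the first $j\ge1$ with $x+\Gamma_j+\kappa'j\le0$, and let $O\ge0$ be the overshoot. Given $T$ and the path before $T$, the variable $O$ is stochastically at most $|\Gamma_1|$, because the normal hazard rate is increasing. The martingale $e^{-2\kappa'(\Gamma_j+\kappa'j)}$ is bounded before $T$ and tends to $0$. Optional stopping gives
$$1=\mathbb E\big[e^{2\kappa'(x+O)};T<\infty\big]\le\mathbb P(T<\infty)\,e^{C\kappa'(1+x)}.$$
Hence $Q_\infty(x,\kappa')\le C\kappa'(1+x)$, which proves (17).

For the upper bound in the lemma we may assume $h\ge3$ and $x\le y$. Put $k=\lfloor h/3\rfloor$. The first $k$ and last $k$ increments of a bridge from $0$ to $0$ have joint density at most $\sqrt{h/(h-2k)}\le\sqrt3$ times that of independent standard normals. Therefore
$$p_h(x,y)\le\sqrt3\,Q_k\Big(x,\frac{y-x}h\Big)\,Q_k\Big(y,\frac{x-y}h\Big).$$
If $y\le\sqrt h$, apply (17) to both factors. Otherwise the first factor is at most $C(1+x)y/h$ and the second is at most $1$. ∎

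## References

Andersen, E. S. (1953). On the fluctuations of sums of random variables, *Mathematica Scandinavica*, 1, 263–285.

Chatterjee, S. (2024). Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula, arXiv preprint.

Doob, J. L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems, *Annals of Mathematical Statistics*, 20, 393–403.

Friedman, J., Hastie, T., Höfling, H. and Tibshirani, R. (2007). Pathwise coordinate optimization, *Annals of Applied Statistics*, 1(2), 302–332.

Ghoshal, D., Goswami, S. and Chatterjee, S. (2026). Limit distribution theory for univariate total variation denoising, arXiv:2612.47023.

Harchaoui, Z. and Lévy-Leduc, C. (2010). Multiple change-point estimation with a total variation penalty, *Journal of the American Statistical Association*, 105(492), 1480–1493.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process, *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

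Kozlov, M. V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment, *Theory of Probability and its Applications*, 21, 791–804.

Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates, arXiv:1606.06746.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines, *Annals of Statistics*, 25(1), 387–413.

Qian, J. and Jia, J. (2012). On pattern recovery of the fused lasso, arXiv:1211.5194.

Rinaldo, A. (2009). Properties and refinements of the fused lasso, *Annals of Statistics*, 37(5B), 2922–2952.

Rinaldo, A. (n.d.). Corrections to *Properties and Refinements of the Fused Lasso*, available at http://www.stat.cmu.edu/~arinaldo/Fused_Correction.pdf.

Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method, arXiv:1401.5408.

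Sardy, S. and Monajemi, H. (2016). Threshold selection for total variation denoising, arXiv:1605.01438.

Tibshirani, R. J. and Taylor, J. (2011). The solution path of the generalized lasso, *Annals of Statistics*, 39(3), 1335–1371.

Zhang, T. (2019). Element-wise estimation error of a total variation regularized estimator for change point detection, arXiv:1901.00914.
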